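# Splitting and Shattering in Lifted Probabilistic Inference: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference algorithms split parfactors either when a multiplication requires it or in advance, by shattering. Kisyński and Poole (2009) stated that shattering performs every split on a constant that splitting as needed performs, and that it can create exponentially more parfactors. We derive the first statement, whose proof was only sketched, from a single invariant. We derive the second from a chain of factors with at most four entries each. The first statement holds for every model when shattering keeps parfactors in normal form, as C-FOVE does. An example with four parfactors shows that it is false if this requirement is dropped.

## 1 INTRODUCTION

A first-order probabilistic model describes many similar factors by one *parfactor*, and lifted inference tries to process these factors together. When the model singles out an individual, some parfactors have to be split. Poole (2003) postpones each split until a multiplication depends on it, which is known as *splitting as needed*. De Salvo Braz et al. (2007) split before inference begins, which is known as *shattering*. The C-FOVE algorithm of Milch et al. (2008) shatters and also keeps constraints in *normal form*.

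Kisyński and Poole (2009, Theorem 1) compared the two strategies. For the claim that shattering performs all the splits on constants, they suggest tracing a split back to the input, but omit the analysis. For the exponential gap, they follow both algorithms through an example and count the operations. Later work introduced preemptive shattering (Poole et al., 2011; Van den Broeck et al., 2012) and splitting with arbitrary constraints (Taghipour et al., 2013). We know of no complete proof of the first claim, although we have not consulted the thesis of Kisyński (2010) on the same subject.

Our proofs depend only on what a shattered set looks like, and not on how shattering chooses its splits. If shattering never splits on a constant $t$, a simple property of its output passes back to its input. The same property then passes forward through splitting as needed and prevents any split on $t$. For the gap, we exhibit $2^k$ factors of which no two can share a shattered parfactor.

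The original statement does not say whether shattering maintains normal form. This matters: we prove the first claim when it does, and refute it when it does not. The second claim holds either way.

Section 2 fixes notation and Section 3 specifies the inference operations. Section 4 contains the proof and the counterexample.

## 2 PRELIMINARIES

This section recalls the objects on which lifted inference operates.

### 2.1 PARAMETERIZED RANDOM VARIABLES

A *parameter* ranges over a population of individuals. A *term* is a parameter or a constant. A *parameterized random variable* (PRV) is an expression $A=f(A_1,\dots,A_m)$, where $f$ is a functor and the $A_i$ are terms.

Parameters and argument positions have *types*. Only parameters of one type are ever identified or joined by a constraint, and a *renaming* of parameters preserves types. The types may be taken to be the populations. Any finer typing that the operations respect will also do, and makes Theorem 1(i) sharper.

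### 2.2 PARFACTORS

A *parfactor* $\langle\mathcal C,\mathcal V,\mathcal F\rangle$ consists of constraints $X\neq s$, where $X$ is a parameter and $s$ is another term, a set $\mathcal V$ of PRVs, and a table $\mathcal F$. It stands for one factor per assignment of individuals to its parameters that satisfies $\mathcal C$. Applying these assignments to $A\in\mathcal V$ gives the *instances* of $A$. A PRV is always considered together with its parfactor.

The *constraint graph* has the parameters as nodes and the constraints between parameters as edges. A parfactor is in *normal form* if any two adjacent parameters exclude the same terms, apart from each other.

For a set $\Phi$ of parfactors, $\mathcal J_{\mathbf Q}(\Phi)$ is the product of all their factors with the random variables outside $\mathbf Q$ summed out. We regard $\mathbf Q$ as listed in $\Phi$ by parfactors whose tables are identically 1, so splits against the query need no separate treatment.

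## 3 LIFTED INFERENCE OPERATIONS

This section describes what each operation does to PRVs and constraints. The numbers in the tables will play no role.

### 3.1 SPLITTING

Suppose that a parfactor $p$ lacks the constraint $X\ne s$. A *split* on $\{X/s\}$ replaces $p$ by two parfactors: $p[X/s]$, and the *residual*, which is $p$ with $X\neq s$ added.

As in Poole (2003), splits are found by unification. Take PRVs $A$ and $B$ from two parfactors, or from two copies of one, with parameters renamed apart. They *overlap* if they have a most general unifier $\theta$ that turns no constraint into $s\neq s$. They *match* if they are equal up to renaming, including the constraints that involve only their own parameters. Overlapping PRVs are brought to match by two rules.

**(S1)** If $\theta$ sends a parameter $X$ to a constant $c$, split its parfactor on $\{X/c\}$. If $\theta$ sends two parameters $X,Y$ of one parfactor to the same parameter, split that parfactor on $\{X/Y\}$.

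**(S2)** When (S1) does not apply, $A$ and $B$ differ by a renaming. Call parameters in the same position *counterparts*, and call each constant its own counterpart. If one parfactor contains $X\neq s$, and the other has counterparts $X',s'$ but lacks $X'\neq s'$, split the latter on $\{X'/s'\}$.

Inference also has to count solutions of constraints. It may convert a parfactor to normal form, or it may call a #CSP solver, whose case distinctions we regard as splits. Both methods work within connected components of the constraint graph, so both are covered by a third rule.

**(S3)** Split a parfactor $p$, possibly repeatedly, on substitutions $\{X/s\}$ such that $X$ and $s$ occur in the constraints on one connected component of the constraint graph of $p$.

### 3.2 MULTIPLICATION AND SUMMING OUT

Two parfactors can be *multiplied* once their overlapping PRVs match. The product pools their PRVs and constraints after renaming each operand. Parameters that become identified exclude the same constants.

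*Summing out* deletes a PRV whose instances occur in no other parfactor. Parameters that occur only in that PRV are deleted with it, along with their constraints.

A counting formula (Milch et al., 2008) is treated as the PRV that it counts, with its bound parameter and constraints read as ordinary ones. Creating such a formula then changes nothing, and expanding one yields the same PRVs and constraints as a split.

### 3.3 PROPOSITIONALIZATION

*Propositionalization* replaces a parameter by every individual in its population. A run without it consists of the operations above, in any order. None of them introduces a constant absent from $\Phi$. Individuals that $\Phi$ does not mention are called *unnamed*.

Population sizes affect the tables, but not which of these operations are allowed. When speaking of instances, we may therefore add an unlimited supply of unnamed individuals to every population. Two PRVs then overlap exactly when they have a common instance: give the parameters left by $\theta$ distinct unnamed values. Matching PRVs have the same instances. This use of fresh individuals as generic representatives is standard (see Poole et al., 2011).

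## 4 THEORETICAL RESULTS

We first prove the comparison theorem and then examine the role of normal form.

### 4.1 SPLITTING AS NEEDED VS. SHATTERING

Splitting as needed applies (S1) and (S2) only to prepare the next operation, and may use either counting method. Shattering first splits $\Phi$ until all overlapping PRVs match and, as in C-FOVE, all parfactors are in normal form. The two algorithms may order their splits and eliminations independently.

**Theorem 1.** *Let $\Phi$ be a set of parfactors, and consider the computation of a marginal $\mathcal J_{\mathbf Q}(\Phi)$.*

*(i) Suppose that neither algorithm propositionalizes. If splitting as needed splits on $\{X/t\}$ for a constant $t$, then so does shattering, up to a renaming of parameters. It does so already while shattering $\Phi$.*

*(ii) For every $k\geq1$ there are $\Phi$ and $\mathbf Q$, with at most $k$ parameters per parfactor, for which shattering creates at least $2^k$ parfactors, while splitting as needed can compute the marginal by creating at most $7k$.*

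*Proof.* *(i)* Fix a constant $t$ and a type $\tau$. A *$t$-split* is a split on $\{X/t\}$ with $X$ of type $\tau$. We assume that shattering $\Phi$ involves no $t$-split, and show that splitting as needed makes none.

Call a term *open* if it is a parameter $X$ of type $\tau$ whose parfactor lacks $X\neq t$. Two terms are *alike* if both are open or neither is. A set of parfactors is *balanced* if:

- **(B1)** parameters joined by a constraint are alike;
- **(B2)** whenever PRVs $A$ and $B$ have a common instance $r$, and its argument $r_i$ is $t$ or unnamed, the terms $A_i$ and $B_i$ are alike.

A split on $\{X/s\}$ is *harmless* unless it is a $t$-split or $X$ and $s$ are unlike parameters.

**Step 1: a set is balanced after a harmless split if and only if it was balanced before.**

An open parameter can come to exclude $t$ only through a $t$-split or by replacing an unlike parameter. So a harmless split does not change whether a surviving parameter is open. The residual keeps all old constraints. The only new constraints between parameters are $X\ne s$ and copies of old ones with $s$ for $X$, where $X$ and $s$ are alike. Hence (B1) is unaffected.

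The instances of a PRV $A$ in the split parfactor are exactly those of its two successors taken together. Let $r$ be an instance of a successor $A'$, with $r_i$ equal to $t$ or unnamed. Then $A'_i$ and $A_i$ are alike, because a constant that replaces an open parameter is named and is not $t$. Hence (B2) is unaffected.

**Step 2: $\Phi$ is balanced.**

The shattered set is balanced, since normal form gives (B1) and matching gives (B2). Undo the splits one at a time. A split on $\{X/s\}$ with a balanced result is not on unlike parameters, because its residual contains $X\neq s$. It is not a $t$-split, by assumption. So it is harmless, and by Step 1 the preceding set is balanced.

**Step 3: splitting as needed preserves balance and makes only harmless splits.**

Suppose that the current set is balanced. Let $A$ and $B$ overlap with unifier $\theta$, and let $r$ be the common instance that gives the parameters of $A\theta$ distinct unnamed values. Two terms identified by $\theta$ are connected by a chain of pairs $\{A_i,B_i\}$, and $r$ has the same value at all positions of the chain. By (B2),

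$$\text{terms that $\theta$ sends to $t$, or to the same parameter, are alike.}\tag{$*$}$$

The three rules are now harmless.

- (S1): this follows from $(*)$, since the constant $t$ is not open.
- (S2): counterparts are alike by $(*)$. So the counterpart of a parameter excluding $t$ is not open, and by (B1) the counterparts of adjacent parameters are alike.
- (S3): all parameters of a component are alike by (B1). If they are open, $t$ does not occur in their constraints.

By Step 1, these splits preserve balance. Multiplication and summing out only copy or delete PRVs and constraints, and do not change which of the remaining parameters are open. They give no PRV a new instance, since a deleted parameter could always have taken a fresh unnamed value. So they preserve balance too.

Starting from the balanced set $\Phi$, every split is therefore harmless. In particular, none is a $t$-split.

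*(ii)* Take one population of size $n\ge3$, with distinct individuals $a$ and $b$, and Boolean functors $g_0,\dots,g_k$. Let $\mathbf Q=\{g_0()\}$, and let $\Phi_k$ consist of the following parfactors for $i=1,\dots,k$:

$$
\begin{aligned}
p_i&=\langle\emptyset,\{g_{i-1}(X_1,\dots,X_{i-1}),\ g_i(X_1,\dots,X_i)\},\mathcal F_i\rangle,\\
p'_i&=\langle\emptyset,\{g_i(X_1,\dots,X_{i-1},a)\},\mathcal F'_i\rangle .
\end{aligned}
$$

After shattering, PRVs with a common instance have the same instances. Suppose that one piece of $p_i$ contains the factors indexed by $x,y\in\{a,b\}^i$. Then $g_i(x)$ and $g_i(y)$ both occur in $p'_i$ or neither does, so $x_i=y_i$. If $i>1$, comparing instances of $g_{i-1}$ shows that the piece of $p_{i-1}$ containing $(x_1,\dots,x_{i-1})$ also contains $(y_1,\dots,y_{i-1})$. By induction, $x=y$. Thus $p_k$ has at least $2^k$ pieces.

Splitting as needed splits $p_k$ on $\{X_k/a\}$, multiplies $p_k[X_k/a]$ by $p'_k$, and sums out $g_k$ from the product and from the residual. Both results are unconstrained parfactors on $g_{k-1}(X_1,\dots,X_{k-1})$. If $k=1$, their product is the marginal. Otherwise, multiplying them into $p_{k-1}$ leaves $\Phi_{k-1}$ with one table changed. Each of the $k$ rounds creates at most seven parfactors. $\square$

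The nested argument lists in (ii), with one special individual at each level, come from Kisyński and Poole (2009), as does the elimination order. They place all levels in one parfactor, whose table has at least $2^{k+1}$ entries. In the chain above, every table has at most four entries, so the input has size polynomial in $k$.

Part (i) identifies a split by its substitution. The next example shows that the parfactor being split cannot be prescribed as well.

**Example 1.** Consider three parfactors, on $g(X,Y)$, on $g(a,b)$, and on $g(X,Y)$ with $Y\neq b$. Shattering can split the first on $\{Y/b\}$, split the piece $g(X,b)$ on $\{X/a\}$, and stop. Splitting as needed can instead begin by splitting the first on $\{X/a\}$. It must then split the third on $\{X/a\}$ too, although shattering left that parfactor whole.

### 4.2 SHATTERING WITH NORMAL FORM VS. SHATTERING WITH A #CSP SOLVER

Shattering can also be paired with a #CSP solver, and may then stop before normal form is reached. We show how much of the theorem survives.

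**Proposition 1.** *Suppose that shattering does not enforce normal form. Theorem 1(ii) still holds. Theorem 1(i) holds for a constant $t$ provided that no parfactor of the shattered set has parameters $X,Y$ with the constraints $X\neq Y$ and $Y\neq t$ but without $X\neq t$. Without this proviso, Theorem 1(i) is false.*

*Proof.* Normal form was used only to obtain (B1) in Step 2, and the proviso supplies (B1). For the last assertion, take one population of size $n\geq5$, the query $q()$, and the parfactors

$$
\begin{aligned}
&\langle\{Y\neq a\},\{h(X,Y,Z)\},\mathcal F_1\rangle, &&[1]\\
&\langle\{Y\neq a,\ Z\neq b\},\{h(Y,Y,Z)\},\mathcal F_2\rangle, &&[2]\\
&\langle\{Y\neq a\},\{h(X,Y,b),\ e(X)\},\mathcal F_3\rangle, &&[3]\\
&\langle\emptyset,\{e(X),\ q()\},\mathcal F_4\rangle. &&[4]
\end{aligned}
$$

Let shattering split [1] on $\{Z/b\}$, because of [3], and then split the residual on $\{X/Y\}$, because of [2]. All overlapping PRVs now match. When $h(X,Y,b)$ is summed out, $Y$ has $n-1$ values for every $X$, so the result is an unconstrained parfactor on $e(X)$. Summing out the other pieces of $h$ leaves only numbers. Then $e(X)$ is eliminated. This run never splits on $a$.

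Let splitting as needed begin by multiplying [1] and [2]. It splits [1] on $\{X/Y\}$ and the piece $h(Y,Y,Z)$ on $\{Z/b\}$. To eliminate $h(Y,Y,b)$, it splits [3] on $\{X/Y\}$, multiplies and sums out. This leaves a parfactor on $e(Y)$ with $Y\neq a$.

It next splits the residual of [1] on $\{Z/b\}$ and eliminates the remaining pieces of $h$ with the solver. Multiplying the parfactor on $e(Y)$ by [4] now requires a split of [4] on $\{X/a\}$. The run ends by eliminating $e(a)$, and $e(X)$ with $X\neq a$. Neither run propositionalizes, and both eliminate $h$ before $e$. $\square$

## 5 CONCLUSIONS AND FUTURE WORK

Both parts of the comparison follow from the form of a shattered set. One invariant shows that splitting as needed splits only on constants on which shattering splits, and one induction gives the exponential lower bound. The first conclusion relies on normal form, or on the weaker proviso of Proposition 1, and can fail otherwise. It would be useful to find a similar invariant for the richer constraint languages of Taghipour et al. (2013).
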